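# What Survives Separate Coarsening? Multilevel Alignment of Sparse Correlated Random Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel network alignment coarsens each of two networks on its own and then aligns the coarse versions. We ask how much two such coarsenings can have in common. The networks are correlated Erdős–Rényi graphs, or block models with finitely many equal classes, with constant average degree and fixed edge correlation $s<1$. The coarsening rules may be global and computationally unbounded. We require that they keep at most $n^c$ coordinates, for a small constant $c$, and do not concentrate on a few nodes. Partitions into equal clusters qualify.

First, the true coarse alignment is determined, up to a polynomially small error, by signed counts of rooted trees. If the model parameters are known, it can be computed in $O(n^{1+\varepsilon})$ expected time without any prior. Second, its singular values are asymptotically at most the numbers $s^{|T|}$, one for each rooted tree $T$, and this is attained for up to $n^{c/\log\log n}$ coordinates. Third, for Erdős–Rényi graphs with $k\to\infty$ equal clusters, the best cluster alignment beats random guessing by a factor that tends to an explicit limit below $2.96$ when $s$ is at most Otter's constant $0.338\ldots$. Above that constant the factor grows polynomially in $k$.

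## KEYWORDS

Network alignment; graph coarsening; correlated random graphs; Otter's constant

## 1 INTRODUCTION

Network alignment looks for the correspondence between the nodes of two networks, and one way to make it scale is to shrink the networks first. The multilevel method MOANA of Zhang, Tong, Maciejewski and Eliassi-Rad [16] coarsens each network by multiresolution matrix factorization [10], aligns the coarsest representations, and interpolates back. Its perfect interpolation lemma shows that nothing is lost when the interpolation matrices are square and orthogonal.

The correspondence between *clusters*, however, is read from the few coordinates that stay active, and each network chooses these without seeing the other. If the networks differ in some of their edges, the clusters of one need not have counterparts in the other. This raises a question: *how much of the true alignment can survive separate coarsening, even under the best possible rule?*

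Three features make the question hard. First (*rules*), a coarsening may solve a global problem such as minimum bisection, so results about local neighborhoods do not apply. Second (*matching*), the coarse coordinates are matched after both networks have been seen. Third (*resolution*), the number of coordinates may grow polynomially with the network.

We answer the question for sparse correlated random networks. All results concern $k\le n^c$ coordinates, constant average degree, and *flat* coarsenings (Definition 1).

- **Structure.** The true alignment of any separate coarsening is, up to a small error, an interpolation of one fixed diagonal matrix indexed by rooted trees (Theorem 1).
- **Algorithm and Analysis.** This bounds every singular value of the coarse alignment, and the bounds are attained for $k\le n^{c/\log\log n}$ (Theorem 2). With known parameters, it also gives an almost linear algorithm for the coarse alignment (Theorem 3).
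- **Cluster Accuracy.** For equal clusters we find the exact threshold between a bounded and a polynomial advantage over guessing, and the exact limit in the bounded case (Theorem 4).

For example, take Erdős–Rényi graphs with average degree 10 and correlation $0.3$. A positive fraction of the nodes can be matched correctly [4], so a joint coarsening can place a positive fraction in corresponding clusters for every $k$. Separate partitions into $k\le n^c$ equal clusters achieve an expected fraction below $2.96/k$.

## 2 PROBLEM DEFINITION

Table 1 lists the main notation. Matrices are bold, $\sigma_j$ is the $j$-th largest singular value, and $n$ is large throughout.

**Table 1: Symbols and Notations**

| Symbol | Definition |
|---|---|
| $\mathbf A,\mathbf B,\mathbf\Pi$ | the two adjacency matrices and the true alignment |
| $q,\lambda_{ab},s$ | number of classes, edge intensities, edge correlation |
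| $\mathbf P,\mathbf Q$ | $k\times n$ interpolation matrices |
| $\mathbf S$ | the true coarse alignment $\mathbf{Q\Pi P}^\top$ |
| $\lvert T\rvert,\ \mathrm{aut}(T)$ | numbers of edges and of automorphisms of a rooted tree |
| $\Phi_q,\alpha_q$ | tree generating function and its radius of convergence |
| $\mathbf Z,\mathbf\Sigma$ | signed tree counts, and $\mathrm{diag}(s^{\lvert T\rvert})$ |

### 2.1 Separate Coarsening Problem

Fix $q\ge1$, symmetric intensities $\lambda_{ab}>0$, and $s\in(0,1)$. Split the $n$ nodes into $q$ classes of equal size. For a node pair $e$ joining classes $a$ and $b$, put $p_e=\lambda_{ab}/n$. Independently for each $e$, let $\mathbf A_e$ and $\mathbf A'_e$ be Bernoulli$(p_e)$ variables with correlation $s$.

We observe $\mathbf A$ and $\mathbf B=\mathbf{\Pi A'\Pi}^\top$, where $\mathbf\Pi$ is a uniformly random class-preserving permutation matrix. All permutations of nodes below preserve classes. The case $q=1$ is the correlated Erdős–Rényi model.

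**Definition 1. *Separate coarsening.*** *A separate coarsening is a pair of $k\times n$ matrices with $\mathbf{PP}^\top=\mathbf{QQ}^\top=\mathbf I$, where $\mathbf P$ is a function of $\mathbf A$ and $\mathbf Q$ is a function of $\mathbf B$. The functions may use the classes, the model parameters, and shared or private randomness independent of $(\mathbf A,\mathbf B,\mathbf\Pi)$. The coarsening is* flat *if every column of $\mathbf P$ and $\mathbf Q$ has squared norm at most $n^{-9/10}$.*

The normalized indicator vectors of $k\le n^{1/10}$ equal clusters form a flat matrix. A hierarchy gives one pair $(\mathbf P,\mathbf Q)$ for each level. Since the rules may ignore the classes, our upper bounds also cover hidden communities.

PROBLEM 1. *ALIGNMENT OF SEPARATE COARSENINGS.*

**Given:** *the networks $\mathbf A,\mathbf B$ and a flat separate coarsening $\mathbf P,\mathbf Q$.*

**Output:** *the $k\times k$ matrix $\mathbf S=\mathbf{Q\Pi P}^\top$.*

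The interpolation $\mathbf Q^\top\mathbf{SP}$ is the closest matrix of its form to $\mathbf\Pi$ in Frobenius norm, with squared error $n-\|\mathbf S\|_F^2$. For equal clusters, $\mathbf S(j,i)$ is the fraction of cluster $i$ of the first network whose counterparts lie in cluster $j$ of the second. If the two coarsenings corresponded perfectly, all $k$ singular values of $\mathbf S$ would be 1.

### 2.2 Preliminaries #1: Rooted Trees

A *tree* means an unlabeled rooted tree whose vertices carry classes from $\{1,\dots,q\}$. Let $\Phi_q(x)=\sum_Tx^{|T|}$. The series $R=x\Phi_q$ satisfies
$$R(x)=qx\exp\sum_{j\ge1}R(x^j)/j.$$
The standard analysis of this equation [6, Section VII.5] shows that $R$ equals 1 at its radius of convergence $\alpha_q\in(0,1)$. Thus $\Phi_q(\alpha_q)=1/\alpha_q$. The number $\alpha_1=0.3383\ldots$ is Otter's constant [14].

Let $\tau_1\ge\tau_2\ge\cdots$ list the numbers $s^{|T|}$ over all trees. For $q=1$ the list begins $1,s,s^2,s^2,s^3,s^3,s^3,s^3$. At most $\alpha_q^{-d-1}$ trees have at most $d$ edges, so
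$$\tau_j\le(\alpha_qj)^{-\theta},\qquad\theta=\log s/\log\alpha_q.\tag1$$

### 2.3 Preliminaries #2: Signed Counts

Put $\chi_e=(\mathbf A_e-p_e)/\sqrt{p_e(1-p_e)}$, and $\chi_F=\prod_{e\in F}\chi_e$ for an edge set $F$. These functions form an orthonormal basis. Write $\hat f(F)=\mathbb E[f\chi_F]$, and use primes for quantities built from $\mathbf A'$. Then
$$\mathbb E[f(\mathbf A)g(\mathbf A')]=\sum_Fs^{|F|}\hat f(F)\hat g(F).\tag2$$

A *copy* of $T$ is a root $u$ together with an edge set $J$ of the complete graph, such that $(u,J)$ is isomorphic to $T$. Let $M_T$ be the number of copies. The normalized signed count, as in [12, 13], is the vector
$$\mathbf z_T(u)=M_T^{-1/2}\sum_{J:\,(u,J)\cong T}\chi_J.$$

Let $D=\lfloor\gamma\log n\rfloor$. We write $X\lesssim Y$ for $X\le C^DY$, where $C$ depends on the model but not on $\gamma$. Only finitely many such estimates occur. Given $\varepsilon\in(0,1]$, we can therefore fix $\gamma>0$ so small that every factor $C^D$ below is at most $n^{\varepsilon/100}$. Set
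$$c=\tfrac18\min\{\gamma\log(1/s),\ \varepsilon/25\}.$$

With $\mu_T=M_Tn^{-|T|}$, counting embeddings gives
$$n/\mathrm{aut}(T)\lesssim\mu_T\le n/\mathrm{aut}(T)\qquad(|T|\le D).\tag3$$
Let $\mathcal T$ be the set of trees with $|T|\le D$ and $\mathrm{aut}(T)\le n^{1/4}$, so that $|\mathcal T|\lesssim1$. Let $\mathbf Z=\mathbf Z_{\mathbf A}$ have the columns $\mathbf z_T$ for $T\in\mathcal T$, and let $\mathbf\Sigma=\mathrm{diag}(s^{|T|})_{T\in\mathcal T}$.

## 3 ALIGNMENT OF SEPARATE COARSENINGS

We first show that the tree counts are nearly orthonormal. We then prove that they carry everything two flat separate coarsenings share, and derive the algorithm and the bounds.

### 3.1 Tree Coordinates

**Lemma 1. *Counting connected extensions.***

*(a) Let $W$ be a set of at most $\ell=O(D)$ nodes. Then $\sum_Fn^{-|F|}\lesssim1$, where $F$ ranges over the sets of at most $\ell$ edges all of whose components meet $W$.*

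*(b) Let $T_1,\dots,T_r$ have at most $D$ edges each, with $r\le100$, and let $\mathcal F$ be a family of copies of $T_1$. Summing over tuples of copies $(u_i,J_i)$ of $T_i$ whose union is connected and whose first member is in $\mathcal F$,*
$$\sum\mathbb E\prod_iM_{T_i}^{-1/2}|\chi_{J_i}|\ \lesssim\ |\mathcal F|\,n^{-|T_1|}\prod_i\mu_{T_i}^{-1/2}.$$
*Any of the $\chi_{J_i}$ may be replaced by $\chi'_{J_i}$.*

Proof. (a) Specify $F$ by its $j\le\ell$ nodes outside $W$, a parent for each of them in a spanning forest rooted at $W$, and its remaining edges. The sum is at most
$$\sum_j\frac{n^j}{j!}\Big(\frac{2\ell}n\Big)^j\Big(1+\frac1n\Big)^{2\ell^2}\le2e^{2\ell}.$$

(b) For integers $m\ge1$ we have $\mathbb E|\chi_e|^m\le2p_e^{1-m/2}$. By Hölder's inequality, the same bound holds for mixed powers of $\chi_e$ and $\chi'_e$ of total order $m$. Hence, with $U=\bigcup_iJ_i$,
$$\mathbb E\prod_i|\chi_{J_i}|\lesssim n^{\sum_i|J_i|/2-|U|}.$$
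Given the first copy and $U$, there are $\lesssim1$ choices for the other copies. Now sum over $U\setminus J_1$ using (a). □

**Lemma 2. *Near orthonormality.*** *With probability at least $1-n^{-1/5}$, each of $\mathbf Z^\top\mathbf Z-\mathbf I$, $\mathbf Z'^\top\mathbf Z'-\mathbf I$ and $\mathbf Z'^\top\mathbf Z-\mathbf\Sigma$ has Frobenius norm at most $n^{-1/4}$.*

Proof. All entries have mean zero by Eq. (2). The $(T,T')$ entry of each product is a sum over pairs of copies with a common root, and each summand has nonnegative mean. Two summands are independent unless they share an edge, in which case their four copies have a connected union. Lemma 1(b) and Eq. (3) bound the variance by $\lesssim\mu_T/(\mu_T\mu_{T'})\lesssim n^{-3/4}$. Sum over the $\lesssim1$ entries and apply Markov's inequality. □

### 3.2 Interpolation from Tree Coordinates

Put $\mathbf K=\mathbf Z'\mathbf\Sigma\mathbf Z^\top$, and fix a node $o$. Call a vector function $\mathbf x(\mathbf A)\in\mathbb R^n$ *$o$-equivariant* if $\mathbf x(\boldsymbol\rho\mathbf A\boldsymbol\rho^\top)=\boldsymbol\rho\,\mathbf x(\mathbf A)$ for all permutations $\boldsymbol\rho$ fixing $o$. Write $\|\mathbf x\|_{L^2}^2=\mathbb E\|\mathbf x\|_2^2$. Let $\|\mathbf x\|_\infty$ be the largest absolute entry over all networks.

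**Lemma 3. *Only trees are shared.*** *If $\mathbf x(\mathbf A)$ and $\mathbf y(\mathbf A')$ are $o$-equivariant, then*
$$\big|\mathbb E[\mathbf y^\top(\mathbf I-\mathbf K)\mathbf x]\big|\le s^D\big(\|\mathbf x\|_{L^2}\|\mathbf y\|_{L^2}+\|\mathbf Z^\top\mathbf x\|_{L^2}\|\mathbf Z'^\top\mathbf y\|_{L^2}\big)+C^Dn^{3/4}\|\mathbf x\|_\infty\|\mathbf y\|_\infty.$$

Proof. See Appendix A. □

A bound on an expectation is not yet enough, because a rule could randomly permute its coordinates or flip their signs. The distinguished node $o$ lets us apply the lemma to a second moment.

**Theorem 1. *Tree interpolation.*** *For every flat separate coarsening with $k\le n^c$, with probability $1-O(n^{-3c})$,*
$$\big\|\mathbf{Q\Pi P}^\top-(\mathbf{QZ_B})\,\mathbf\Sigma\,(\mathbf{PZ_A})^\top\big\|_F\le n^{-2c}.\tag4$$

Proof. Conditioning on the random bits, we may assume that the rules are deterministic. Let $\boldsymbol\rho$ be an independent uniform permutation. The triple $(\boldsymbol\rho\mathbf A\boldsymbol\rho^\top,\mathbf B,\mathbf\Pi\boldsymbol\rho^\top)$ has the same law as $(\mathbf A,\mathbf B,\mathbf\Pi)$. So the matrix in Eq. (4) has the law of $\bar{\mathbf Q}\mathbf\Delta\bar{\mathbf P}^\top$, where
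$$\mathbf\Delta=\mathbf I-\mathbf K,\qquad\bar{\mathbf P}=\mathbf P(\boldsymbol\rho\mathbf A\boldsymbol\rho^\top)\boldsymbol\rho,\qquad\bar{\mathbf Q}=\mathbf Q(\mathbf{\Pi A'\Pi}^\top)\mathbf\Pi.$$

Define $\mathbf R=\mathbb E[\bar{\mathbf P}^\top\bar{\mathbf P}\mid\mathbf A]$ if $\|\mathbf Z\|_2^2\le2$, and $\mathbf R=\mathbf 0$ otherwise. Define $\mathbf R'$ in the same way from $\bar{\mathbf Q}$ and $\mathbf A'$. Relabeling $\mathbf A$ conjugates $\mathbf R$ by the same permutation, and likewise for $\mathbf R'$.

Let $\mathcal E$ be the event that $\|\mathbf Z\|_2^2\le 2$ and $\|\mathbf Z'\|_2^2\le2$. The matrices $\bar{\mathbf P}$ and $\bar{\mathbf Q}$ are independent given $(\mathbf A,\mathbf A')$, so
$$\begin{aligned}\mathbb E\big[1_{\mathcal E}\|\bar{\mathbf Q}\mathbf\Delta\bar{\mathbf P}^\top\|_F^2\big]&=\mathbb E\,\mathrm{Tr}(\mathbf R'\mathbf{\Delta R\Delta}^\top)\\&=\sum_o\mathbb E\big[(\mathbf R'\mathbf e_o)^\top\mathbf\Delta(\mathbf{Re}_o)\big]-\sum_{T\in\mathcal T}s^{|T|}\,\mathbb E\big[(\mathbf R'\mathbf z'_T)^\top\mathbf\Delta(\mathbf{Rz}_T)\big].\end{aligned}$$
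Lemma 3 applies to every term. Orthonormality of the rows and flatness give
$$\|\mathbf R\|_F^2\le k,\quad\|\mathbf{RZ}\|_F^2\le2k,\quad\|\mathbf{Re}_o\|_\infty\le n^{-9/10},\quad\|\mathbf{Rz}_T\|_\infty\le\sqrt2\,n^{-9/20},$$
and the same bounds hold with primes. Also $\|\mathbf Z\|_2^2\le2$ wherever $\mathbf R\ne\mathbf0$.

By Cauchy–Schwarz, the first sum is at most $3ks^D+C^Dn^{-1/20}$ in absolute value, and the second is at most $6ks^D+C^Dn^{-3/20}$. By the choice of $c$, the total is $O(n^{-7c})$. Markov's inequality and Lemma 2 finish the proof. □

### 3.3 Coarse Alignment Algorithm

The second matrix in Eq. (4) does not involve $\mathbf\Pi$. It remains to compute the tree counts, which we do by color coding [1], as in [12].

Color the nodes independently and uniformly with $j=|T|+1$ colors. For a color set $\mathcal C$, let $\mathbf y_{T,\mathcal C}(u)$ be the sum of $\chi_J$ over the embeddings of $T$ rooted at $u$ that use exactly the colors in $\mathcal C$, each once. Here $J$ is the image of the embedding. Cutting an edge at the root splits $T$ into a part $T_1$ containing the root and a part $T_2$. Then
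$$\mathbf y_{T,\mathcal C}=\sum_{\mathcal C_1\sqcup\,\mathcal C_2=\mathcal C}\mathbf y_{T_1,\mathcal C_1}\circ(\mathbf X\mathbf y_{T_2,\mathcal C_2}),\tag5$$
where $\circ$ is the entrywise product and $\mathbf X=(\chi_{uv})$ has zero diagonal.

**Algorithm 1** Coarse Alignment by Tree Counts.

**Input:** $\mathbf A,\mathbf B,\mathbf P,\mathbf Q$, the classes, and the parameters $\lambda_{ab},s,\varepsilon$.

**Output:** an estimate $\hat{\mathbf S}$ of $\mathbf S$.

1. For each network and each $T\in\mathcal T$, evaluate Eq. (5) for $N=\lceil n^{\varepsilon/2}\rceil$ independent colorings.
2. Average the vectors $\mathbf y_{T,\{1,\dots,j\}}$ and multiply by $j^j/(j!\,\mathrm{aut}(T)\sqrt{M_T})$. Use the results as the columns of $\tilde{\mathbf Z}_{\mathbf A}$ and $\tilde{\mathbf Z}_{\mathbf B}$.
3. Return $\hat{\mathbf S}=(\mathbf Q\tilde{\mathbf Z}_{\mathbf B})\mathbf\Sigma(\mathbf P\tilde{\mathbf Z}_{\mathbf A})^\top$.

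### 3.4 Analysis

We first determine how much signal $\mathbf S$ can contain, and then analyze Algorithm 1.

**Theorem 2. *Spectrum of the coarse alignment.*** *For every flat separate coarsening with $k\le n^c$, with probability $1-O(n^{-3c})$,*
$$\sigma_j(\mathbf S)\le\tau_j+2n^{-2c}\qquad(j=1,\dots,k).$$
*If $k\le n^{c/\log\log n}$, some flat separate coarsening satisfies $\|\mathbf S-\mathrm{diag}(\tau_1,\dots,\tau_k)\|_F=O(n^{-1/4})$ with probability $1-O(n^{-1/5})$.*

Proof. By Lemma 2, the $j$-th singular value of the second matrix in Eq. (4) is at most $(1+n^{-1/4})\sigma_j(\mathbf\Sigma)$, and $\sigma_j(\mathbf\Sigma)\le\tau_j$. The first claim follows from Theorem 1 and Weyl's inequality.

For the second claim, take $k$ trees with the fewest edges. At least $2^{d-1}$ trees have $d$ edges, so the chosen trees have at most $d=\lfloor\log_2k\rfloor+1$ edges. Since $c\le1/200$, they satisfy $\mathrm{aut}(T)\le d!\le n^{1/100}$, and they lie in $\mathcal T$. Let $\mathbf Z_k$ be the corresponding columns, and use the rule
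$$\mathbf P=(\mathbf Z_k^\top\mathbf Z_k)^{-1/2}\mathbf Z_k^\top$$
on each network. Lemma 2 gives the stated form of $\mathbf S$.

It remains to check flatness. Lemma 1(b) with $r=100$ gives
$$\mathbb E\big(n\,\mathbf z_T(u)^2\big)^{50}\lesssim\mathrm{aut}(T)^{50}\le n^{1/2}.$$
By a union bound, with probability $1-O(n^{-1/2})$ every entry of $\mathbf Z_k$ has square at most $n^{-19/20}$. Together with Lemma 2, this gives squared column norms at most $2kn^{-19/20}\le n^{-9/10}$. Whenever the rule is undefined or not flat, replace its output by a fixed flat matrix. □

The intensities $\lambda_{ab}$ do not appear in the limiting bound. The planted classes account for $q$ singular values equal to 1, and every further singular value is at most $s+o(1)$.

**Theorem 3. *Accuracy and complexity.*** *For every flat separate coarsening with $k\le n^c$, Algorithm 1 uses $O(n^{1+\varepsilon})$ arithmetic operations in expectation. With probability $1-O(n^{-3c})$, it returns $\hat{\mathbf S}$ with $\|\hat{\mathbf S}-\mathbf S\|_F=O(n^{-2c})$.*

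Proof. The matrix $\mathbf X$ is the sum of a matrix supported on the edges, a matrix of rank at most $q$, and a diagonal matrix. Multiplying by it takes $O(n)$ expected operations. Each coloring needs $\lesssim1$ such products, and Step 3 takes $O(kn|\mathcal T|)$ operations. This proves the running time.

The estimate of $\mathbf z_T$ multiplies each $\chi_J$ by a weight that is independent of the network, has mean 1, and has variance at most $j^j/(j!N)\le e^{D+1}/N$. Orthonormality of the $\chi_J$ gives $\mathbb E\|\tilde{\mathbf Z}-\mathbf Z\|_F^2\lesssim1/N$, which makes this expectation at most $n^{-7c}$. Apply Markov's inequality, Lemma 2 and Theorem 1. □

*Remarks.* Theorem 3 holds for every $s>0$. This includes $q=1$ with $\lambda s\le1$, where no algorithm can match a positive fraction of the nodes [7].

Flatness cannot simply be dropped. With probability bounded away from zero, each network contains exactly one triangle and the two triangles correspond. The span of the class indicators and the triangle's indicator then gives $\sigma_{q+1}(\mathbf S)=1>\tau_{q+1}$.

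## 4 CLUSTER ALIGNMENT ACCURACY

Let $k$ divide $n$, and let each network be partitioned separately into $k$ equal clusters. Under a bijection $\varphi$ between the clusters, the fraction of nodes whose counterpart lies in the matched cluster is $\frac1k\sum_i\mathbf S(\varphi(i),i)$. A random $\varphi$ achieves $1/k$ on average. We therefore define the *gain* as
$$\max_\varphi\sum_i\mathbf S(\varphi(i),i).$$
Let $g_k$ and $e_k$ be the suprema of the expected gain and of $\mathbb E\|\mathbf S\|_F^2$ over all such partition rules.

### 4.1 Two Thresholds

**Theorem 4. *Limits of cluster alignment.*** *Let $k\le n^c$. Then*
$$g_k\le\sum_{j\le k}\tau_j+o(1),\qquad e_k\le\sum_{j\le k}\tau_j^2+o(1).$$
*There is a constant $\beta>0$, depending on the model, such that the following hold as $k\to\infty$.*

*(a) If $s\le\alpha_q$, then $g_k\to\Phi_q(s)\le1/\alpha_q$. Otherwise $k^\beta\le g_k=O(k^{1-\theta})$.*

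*(b) If $s^2\le\alpha_q$, then $e_k\to\Phi_q(s^2)\le1/\alpha_q$. Otherwise $k^\beta\le e_k=O(k^{1-2\theta})$.*

Proof of the upper bounds. The gain is at most $\sum_j\sigma_j(\mathbf S)$, and $\sigma_j(\mathbf S)\le1$ always. Apply Theorem 2. The errors and the exceptional event contribute $O(kn^{-2c})=o(1)$. The growth rates follow from Eq. (1). □

So for every fixed $s<1$, the best expected accuracy $g_k/k$ decays polynomially in $k$.

Part (b) also limits information. Given the partitions, the two cluster indices of a uniformly random node and its counterpart have joint law $\mathbf S/k$. By Jensen's inequality, their mutual information is at most $\log_2\|\mathbf S\|_F^2$. For $q=1$ and $s\le\sqrt{\alpha_1}\approx0.58$, its expectation is thus below $1.57$ bits for every $k\le n^c$.

### 4.2 Constructing the Partitions

Near a uniformly random node, the pair $(\mathbf A,\mathbf A')$ looks like the following branching process. The root has a uniform class. For each class $b$, a vertex of class $a$ has three independent groups of children of class $b$:

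- $\mathrm{Poi}(s\lambda_{ab}/q)$ children joined to it in both networks;
- $\mathrm{Poi}((1-s)\lambda_{ab}/q)$ children joined to it only in the first;
- $\mathrm{Poi}((1-s)\lambda_{ab}/q)$ children joined to it only in the second.

The components of the root in the two networks are two correlated trees. Let $\pi_h(t,t')$ be their joint law when truncated at depth $h$, and let $\pi_h(t)$ be the marginal law.

**Lemma 4. *Local spectrum.*** *The matrix $\mathbf L_h(t,t')=\pi_h(t,t')/\sqrt{\pi_h(t)\pi_h(t')}$ has an orthonormal eigenbasis with eigenvalues $s^{|T|}$, one for each tree $T$ of depth at most $h$. The block with root class $a$ corresponds to the trees $T$ with root class $a$.*

Proof. For $q=1$ this is [8, Theorem 4]. See Appendix B for general $q$. □

A *probe* explores one network from a node, repeatedly revealing the undiscovered neighbors (*children*) of a discovered node. It stops after seeing $O(\log n)$ nodes, and either fails or returns a label $w$. On a tree, its result must not depend on the order of the children. In the branching process, let $\pi_w$ be the probability of label $w$. Let $\pi_{ww'}$ be the probability of label $w$ in the first tree and $w'$ in the second.

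**Lemma 5. *From probes to clusters.*** *Let $k\to\infty$, and suppose that all $\pi_w$ and all nonzero $\pi_{ww'}$ are at least $k^{-1/10}$. Then*
$$g_k\ge(1-o(1))\sum_w\frac{\pi_{ww}}{\pi_w},\qquad e_k\ge(1-o(1))\sum_{w,w'}\frac{\pi_{ww'}^2}{\pi_w\pi_{w'}}.$$

Proof. Probes from one or two uniform nodes, in either or both networks, can be coupled to probes of independent branching processes with failure probability $O(\log^2n/n)$. Indeed, each of the $O(\log n)$ steps costs $O(\log n/n)$ for the Poisson approximation and for meeting a node already discovered.

Hence the number $N_w$ of nodes with label $w$ has mean $n\pi_w+O(\log^2n)$ and variance $O(n\log^2n)$. By Chebyshev's inequality, $N_w\le(1+n^{-1/10})n\pi_w$ except with probability $O(n^{-1/2})$.

Reserve $\lfloor k\pi_w\rfloor=(1-o(1))k\pi_w$ clusters for label $w$. Assign the nodes with that label to the places in these clusters by a uniformly random maximum matching. Fill the remaining places with the remaining nodes. Do this independently in the two networks.

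A node with label $w$ enters any given one of its reserved clusters with probability at least $(n/k)/\max(N_w,n\pi_w)$. So if cluster $i$ is reserved for $w$ and cluster $j$ for $w'$, then
$$\mathbb E\,\mathbf S(j,i)\ge(1-o(1))\frac{\pi_{ww'}}{k\pi_w\pi_{w'}},$$
uniformly in $i$ and $j$. Summing over $i=j$ proves the first bound. Squaring, summing and using Jensen's inequality proves the second. □

Proof of the lower bounds in Theorem 4. Fix a depth $h$ and a finite list of trees of depth at most $h$. A *basic probe* returns the truncated tree at its starting node if that tree is on the list, and fails otherwise. As the list grows, the two sums in Lemma 5 increase to $\mathrm{Tr}\,\mathbf L_h$ and $\|\mathbf L_h\|_F^2$. By Lemma 4, these increase with $h$ to $\Phi_q(s)$ and $\Phi_q(s^2)$. This proves the two limits.

For polynomial growth we chain basic probes along a path. The *chained probe* requires a root $v_0$ with exactly two children. For $i=0,\dots,r-1$, it requires one child of $v_i$ to have exactly one child $u_i$, and the other child, called $v_{i+1}$, to have exactly two children. All these vertices must have class 1. It then runs a fixed basic probe, whose listed trees have root class 1, below each $u_i$. It returns the sequence of labels $\mathbf w=(w_0,\dots,w_{r-1})$.

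Let $f_j$ be the probability that a class-1 vertex of one tree has exactly $j$ children, all of class 1. Let $f'_j>0$ be the probability that a class-1 vertex of the branching process has exactly $j$ children, all of class 1 and all joined to it in both networks. Then
$$\pi_{\mathbf w}=\frac{f_2}q(2f_1f_2)^r\prod_iq\pi_{w_i},\qquad\pi_{\mathbf{ww}'}\ge\frac{f'_2}q(2f'_1f'_2)^r\prod_iq\pi_{w_iw'_i}.$$
Put $b=f'_1f'_2/(f_1f_2)$, which does not depend on the basic probe. Let $G_1,G_2$ be the two sums of Lemma 5 for the basic probe. The sums for the chained probe are at least constant multiples of $(bG_1)^r$ and $(b^2G_2)^r$.

If $s>\alpha_q$, the series $\Phi_q(s)/q$ over trees with root class 1 diverges, so we can choose the basic probe with $bG_1\ge2$. If $s^2>\alpha_q$, we can likewise arrange $b^2G_2\ge2$. All label probabilities and joint label probabilities are at least $e^{-O(r)}$. Lemma 5 therefore applies with $r=\lfloor\delta\log k\rfloor$ for a small constant $\delta>0$, and it gives the bounds $k^\beta$. □

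## 5 RELATED WORK

**Multilevel Alignment.** The coarsen-align-interpolate scheme and the semi-orthogonal formulation used here come from [16]. That paper bounds the error relative to a soft alignment objective, and it tests cluster alignment on a network and a permuted copy. Our results concern the true correspondence when edges are inserted and deleted. Dai et al. [3] analyze one specific canonical labeling method on correlated random graphs, whereas we optimize over all flat rules at coarse levels.

**Correlated Random Graphs.** The closest result is the diagonalization of correlated Galton–Watson trees by Ganassali, Massoulié and Semerjian [8]. It identifies the eigenvalues $s^{|T|}$ for functions of a fixed-depth neighborhood. Theorems 1 and 2 show that the same spectrum governs arbitrary flat functions of the entire network, even with polynomially many coordinates.

Signed tree counts and their computation by color coding are due to Mao, Wu, Xu and Yu [12, 13]. In those works, in [8], and in the recent near-quadratic algorithm of [2], the relevant threshold is $s=\sqrt{\alpha_1}$. Evidence for hardness below it comes from low-degree polynomials [5], where rare subgraphs also have to be set aside. Our bounds need no computational assumption, because they restrict what each rule sees. The threshold $\sqrt{\alpha_1}$ reappears in Theorem 4(b), while cluster accuracy has its threshold at $\alpha_1$ itself.

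**Agreement without Communication.** Extracting common values from correlated sources is a classical problem [15]. Singular values of joint distributions are a standard tool for it [9], as is the split into low and high Fourier degrees. Here the sources have no common labeling. This rules out strategies such as reading the same edge on both sides, and the proof of Lemma 3 identifies the strategies that remain.

## 6 CONCLUSION

For sparse correlated random networks, flat separate coarsenings with at most $n^c$ coordinates share only their projections on rooted tree counts, up to a polynomially small error. With known parameters, this makes their alignment computable in almost linear time. It also makes that alignment weak beyond the planted classes, however the rules are designed. In this model, accurate alignment of many clusters requires the coarsening step to use information that links the two networks.

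The constant $c$ is small and has not been optimized. We have not determined the exact growth exponents above the thresholds in Theorem 4, and we have not treated growing degrees.

## A PROOF OF LEMMA 3

Scale so that $\|\mathbf x\|_\infty=\|\mathbf y\|_\infty=1$, and let $\Gamma$ be the group of permutations fixing $o$. For scalar functions, $\|\cdot\|$ is the $L^2$ norm. Let $f^{\le D}$ be the part of the expansion of $f$ over sets of at most $D$ edges. Let $f^W$ be the part over edge sets that *avoid* $W$, meaning that they have no endpoint in $W$.

We use two facts. First, let $(v,J)$ be a connected rooted graph with node set $W$ and $|J|\le D$. Condition $x_v\chi_J$ on the edges avoiding $W$. The result is bounded pointwise by $\mathbb E|\chi_J|$, so Parseval's identity gives
$$\sum_{F\text{ avoids }W}\hat x_v(J\cup F)^2\le(\mathbb E|\chi_J|)^2\lesssim n^{-|J|}.\tag6$$

Second, suppose that $o\notin W$ and $|W|\le D+1$. A random $\Gamma$-image of a set of at most $D$ edges meets $W$ with probability $O(D^2/n)$. So every $\Gamma$-invariant $f$ of degree at most $D$ satisfies
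$$\|f-f^W\|=O(D/\sqrt n)\,\|f\|.\tag7$$

**Step 1: Discarding terms.** Expand $\mathbb E[\mathbf y^\top\mathbf x]=\sum_v\mathbb E[x_vy_v]$ by Eq. (2). Write each edge set as $J\cup F$, where $J$ is the component of $v$, possibly without edges, and $F$ is the rest.

By Cauchy–Schwarz, the terms with $|J|>D$ or $|F|>D$ total at most $s^D\|\mathbf x\|_{L^2}\|\mathbf y\|_{L^2}$ in absolute value. By Eq. (6), any family of components $(v,J)$ with $|J|\le D$ contributes $\lesssim\sum_{(v,J)}n^{-|J|}$. We discard three families.

- *Components containing $o$.* They contribute $\lesssim1$ by Lemma 1(a).
- *Components containing a cycle.* Deleting one edge of the cycle and applying Lemma 1(a) gives $\lesssim1/n$ for each $v$, hence $\lesssim1$ in total.
- *Copies of trees outside $\mathcal T$.* There are $\lesssim1$ such trees, each with $\mu_T\le n^{3/4}$, so they contribute $\lesssim n^{3/4}$.

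**Step 2: The remaining terms.** Let $T\in\mathcal T$ and $|F|\le D$. Consider the copies $(v,J)$ of $T$ that contain neither $o$ nor an endpoint of $F$. There are $(1-O(D^2/n))M_T$ of them. Any two are related by a permutation fixing $o$ and all endpoints of $F$, so $\hat x_v(J\cup F)$ has a common value $\xi(T,F)$. Define
$$h_T=\sqrt{M_T}\sum_{|F|\le D}\xi(T,F)\chi_F,$$
and define $h'_T$ in the same way from $\mathbf y$.

The function $h_T$ is $\Gamma$-invariant. If $W$ is the node set of a copy not containing $o$, Eq. (6) gives $\|h_T^W\|^2\lesssim\mu_T\le n$. Eq. (7) then gives $\|h_T\|\lesssim\sqrt n$. Consequently, the terms remaining after Step 1 sum to
$$\sum_{T\in\mathcal T}s^{|T|}\,\mathbb E[h_T(\mathbf A)h'_T(\mathbf A')]\tag8$$
up to an error $\lesssim1$.

**Step 3: Identifying $h_T$.** Put $m_T=\mathbf z_T^\top\mathbf x$, which is $\Gamma$-invariant. We claim that
$$\|m_T^{\le D}-h_T\|\lesssim1.\tag9$$
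It suffices to show that $|\mathbb E[(m_T-h_T)\psi]|\lesssim1$ for every $\Gamma$-invariant $\psi$ of degree at most $D$ with $\|\psi\|=1$. We have
$$\mathbb E[m_T\psi]=M_T^{-1/2}\sum_{(v,J)\cong T}\mathbb E[x_v\chi_J\psi].$$

The copies containing $o$ contribute at most $\|M_T^{-1/2}\sum|\chi_J|\|$, with the sum taken over those copies. This is $\lesssim1$ by Lemma 1(b) with $r=2$.

The other copies form one $\Gamma$-orbit and contribute equally. Fix one of them, $(v,J)$, with node set $W$. Their total contribution is
$$(1-O(D/n))\sqrt{M_T}\,\mathbb E[x_v\chi_J\psi].$$
By the definition of $h_T$,
$$\sqrt{M_T}\,\mathbb E[x_v\chi_J\psi^W]=\mathbb E[h_T^W\psi].$$
By Eq. (7), this differs from $\mathbb E[h_T\psi]$ by $\lesssim1$. Its size is $\lesssim\sqrt n$, so the factor $1-O(D/n)$ is harmless.

It remains to bound the contribution of $\psi-\psi^W$. Group its terms by their intersection with $J$:
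$$\psi-\psi^W=\sum_{J_0\subseteq J}\chi_{J_0}\psi_{J_0},$$
where each $\psi_{J_0}$ is independent of the edges in $J$. Then
$$\sqrt{M_T}\,\mathbb E|\chi_J(\psi-\psi^W)|\lesssim\sum_{J_0\subseteq J}\big(M_Tn^{|J_0|-|T|}\big)^{1/2}\|\psi_{J_0}\|.\tag{10}$$
The term $J_0=\emptyset$ is $\lesssim1$ by Eq. (7) and $\mu_T\le n$.

For $J_0\ne\emptyset$, let $M_0$ be the size of the $\Gamma$-orbit of $J_0$. A set of at most $D$ edges contains at most $2^D$ members of this orbit. Invariance of $\psi$ therefore gives
$$\|\psi_{J_0}\|^2\le\sum_{F\supseteq J_0}\hat\psi(F)^2\le2^D/M_0.$$
On the other hand, at least $M_T/2$ copies of $T$ do not contain $o$, and each of them contains a member of the orbit. By Lemma 1(a), a given member lies in $\lesssim n^{|T|-|J_0|}$ copies. Hence $M_Tn^{|J_0|-|T|}\lesssim M_0$.

Each of the at most $2^D$ terms in Eq. (10) is thus $\lesssim1$, which proves Eq. (9).

**Step 4: Conclusion.** Put $m'_T=\mathbf z_T'^\top\mathbf y$, so that
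$$\mathbb E[\mathbf y^\top\mathbf{Kx}]=\sum_{T\in\mathcal T}s^{|T|}\,\mathbb E[m_Tm'_T].$$
By Eq. (2) and Cauchy–Schwarz, the parts of $m_T$ and $m'_T$ of degree above $D$ contribute at most $s^D\|\mathbf Z^\top\mathbf x\|_{L^2}\|\mathbf Z'^\top\mathbf y\|_{L^2}$ in total. By Eq. (9), its analogue for $\mathbf y$, and $\|h_T\|,\|h'_T\|\lesssim\sqrt n$, the rest differs from Eq. (8) by $\lesssim\sqrt n$. Adding the errors from Steps 1 and 2 proves the lemma. □

## B PROOF OF LEMMA 4

We use induction on $h$, starting from the $q\times q$ matrix $\mathbf L_0=\mathbf I$.

Fix the root class $a$. In the two trees, the multisets $N,N'$ of depth-$(h-1)$ subtrees at the children of the root are Poisson processes. Each has intensity $\nu(t)=\lambda_{ab}\pi_{h-1}(t)$, where $b$ is the root class of $t$. The common children contribute pairs $(t,t')$ with intensity $s\lambda_{ab}\pi_{h-1}(t,t')$.

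For a finitely supported function $f$, put
$$E_f(N)=e^{-\sum_t\nu(t)f(t)}\prod_{t\in N}(1+f(t)),\qquad\tilde f=\sqrt\nu\,f.$$
The Poisson generating function gives
$$\mathbb E[E_f(N)E_g(N)]=e^{\langle\tilde f,\tilde g\rangle},\qquad\mathbb E[E_f(N)E_g(N')]=e^{\langle\tilde f,\,s\mathbf L_{h-1}\tilde g\rangle}.$$
The functions $E_f$ span a dense subspace of $L^2$, and $E_f\mapsto\bigoplus_r\tilde f^{\otimes r}/\sqrt{r!}$ extends to a unitary map onto the symmetric Fock space [11, Chapter 18]. Under this map, the block of $\mathbf L_h$ with root class $a$ becomes the direct sum of the symmetric tensor powers of $s\mathbf L_{h-1}$.

Its eigenvalues are therefore the products $\prod_is^{1+|T_i|}$ over finite multisets $\{T_i\}$ of trees of depth at most $h-1$. Attaching the $T_i$ to a root of class $a$ identifies these products with the numbers $s^{|T|}$. □

## REFERENCES

[1] Noga Alon, Raphael Yuster, and Uri Zwick. 1995. Color-coding. *Journal of the ACM* 42, 4, 844–856.

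[2] Jiale Cheng, Ziao Wang, and Lei Ying. 2026. Near-quadratic error-free graph matching above Otter's threshold via approximate local tree correlation testing. arXiv:2611.02281.

[3] Osman Emre Dai, Daniel Cullina, Negar Kiyavash, and Matthias Grossglauser. 2018. Analysis of a canonical labeling algorithm for the alignment of correlated Erdős–Rényi graphs. arXiv:1804.09758.

[4] Jian Ding and Hang Du. 2022. Matching recovery threshold for correlated random graphs. arXiv:2205.14650.

[5] Jian Ding, Hang Du, and Zhangsong Li. 2023. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.

[6] Philippe Flajolet and Robert Sedgewick. 2009. *Analytic Combinatorics*. Cambridge University Press.

[7] Luca Ganassali, Laurent Massoulié, and Marc Lelarge. 2021. Impossibility of partial recovery in the graph alignment problem. arXiv:2102.02685.

[8] Luca Ganassali, Laurent Massoulié, and Guilhem Semerjian. 2022. Statistical limits of correlation detection in trees. arXiv:2209.13723.

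[9] Wei Kang and Sennur Ulukus. 2011. A new data processing inequality and its applications in distributed source and channel coding. *IEEE Transactions on Information Theory* 57, 1, 56–69.

[10] Risi Kondor, Nedelina Teneva, and Vikas Garg. 2014. Multiresolution matrix factorization. In *International Conference on Machine Learning*. 1620–1628.

[11] Günter Last and Mathew Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

[12] Cheng Mao, Yihong Wu, Jiaming Xu, and Sophie H. Yu. 2021. Testing network correlation efficiently via counting trees. arXiv:2110.11816.

[13] Cheng Mao, Yihong Wu, Jiaming Xu, and Sophie H. Yu. 2022. Random graph matching at Otter's threshold via counting chandeliers. arXiv:2209.12313.

[14] Richard Otter. 1948. The number of trees. *Annals of Mathematics* 49, 3, 583–599.

[15] Hans S. Witsenhausen. 1975. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 1, 100–113.

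[16] Si Zhang, Hanghang Tong, Ross Maciejewski, and Tina Eliassi-Rad. 2019. Multilevel network alignment. In *Proceedings of the 2019 World Wide Web Conference*. ACM.
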